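\documentclass[preprint]{elsarticle}
\usepackage{graphicx,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Stochastic and asymmetric equilibria of multi-agent reinforcement learning in repeated prisoner's dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the simultaneous Bellman optimality equations of two learners in the repeated prisoner's dilemma, without assuming that their strategies are deterministic or identical.
For memory-one strategies, we find all equilibria, for all payoffs $T>R>P>S$ and all discount factors.
For memory-$n$ strategies of patient players, we prove that the set of equilibria has codimension of exact order $4^n/n$.
In particular, any memory-$n$ strategy forms a symmetric equilibrium after it is changed on a fraction $O(1/n)$ of the states, and this order is optimal.
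\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In the prisoner's dilemma, each of two players either cooperates or defects \cite{RC}.
Defection pays more whatever the opponent does, yet both players prefer mutual cooperation to mutual defection.
Infinite repetition makes cooperation an equilibrium outcome.
It is much harder to say which \emph{strategies} form equilibria, even when the players remember only a few rounds.

This question is central to multi-agent reinforcement learning, because the equilibria are the points at which learning stops.
Usui and Ueda \cite{UU} examined the sixteen deterministic memory-one strategies.
They showed that, apart from ties, only All-$D$, Grim and Win-stay Lose-shift (WSLS) form symmetric equilibria.
They left open the asymmetric case, stochastic strategies, longer memory, and payoffs violating $2R>T+S$.
Meylahn and Janssen \cite{MJ} treated all pairs of deterministic memory-one strategies by computer algebra and found the same three equilibria.
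Ueda \cite{Ueda} gave a necessary condition and three examples for deterministic memory-two strategies.
The three memory-one equilibria underlie recent analyses of Q-learning \cite{BM,MS}, and the classification has been carried over to the harmony game \cite{Komatsu}.

For stochastic strategies, particular families are known.
Equalizer strategies \cite{BNS} make the opponent indifferent, so any two of them form an equilibrium \cite{EV}.
The discount factors for which they exist were found in \cite{IM}.
Dutta and Siconolfi \cite{DS} characterized totally mixed equilibria with one-period memory, and Breitmoser \cite{Bre} analyzed Semi-Grim equilibria.
There are also characterizations of evolutionarily robust strategies \cite{SP}, partner strategies \cite{HTS} and reactive Nash equilibria \cite{LHG}, but these notions do not demand optimality in every state.
To our knowledge, a full list of memory-one solutions of the Bellman equations has not been given, nor has the dimension of the solution set been estimated for long memory.

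Here we obtain two results.
Theorem \ref{thm:one} lists all memory-one equilibria, deterministic or stochastic, symmetric or not.
It covers every $T>R>P>S$ and every discount factor, including the values at which ties occur, and its proof needs no computer.
Theorem \ref{thm:n} concerns memory $n$, where a strategy consists of $4^n$ probabilities.
For patient players, the equilibrium conditions remove only $\Theta(4^n/n)$ of these degrees of freedom.

Section \ref{sec:model} defines the model.
Sections \ref{sec:results} and \ref{sec:long} treat memory one and memory $n$, respectively.
Section \ref{sec:numerical} evaluates the solutions for specific payoffs, and Section \ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}
In each round, player $a\in\{1,2\}$ chooses $\sigma_a\in\{C,D\}$.
We write $\sigma=(\sigma_1,\sigma_2)\in\Omega:=\{CC,CD,DC,DD\}$.
In this order, the payoffs are $r_1=(R,S,T,P)$ and $r_2=(R,T,S,P)$, where $T>R>P>S$.
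We do not assume $2R>T+S$.
The discount factor satisfies $0<\gamma<1$.
Put
\[
 g:=\frac{T-R}{R-P}>0,\qquad \ell:=\frac{P-S}{R-P}>0 .
\]
An increasing affine change of the payoffs preserves optimal actions, so from now on
\[
 (R,S,T,P)=(1,-\ell,1+g,0).
\]

A state $s\in\Omega^n$ records the last $n$ rounds, from oldest to newest, and $s^+$ denotes its last $n-1$ letters.
A memory-$n$ strategy of player $a$ is a conditional probability $\pi_a(\sigma_a|s)$.
The Bellman optimality equation of player $a$ against the opponent $-a$ is
\begin{equation}
\begin{split}
 Q_a(\sigma_a,s)&=\sum_{\sigma_{-a}}\pi_{-a}(\sigma_{-a}|s)\left[r_a(\sigma)+\gamma V_a(s^+\sigma)\right],\\
 V_a(s)&=\max_{\sigma_a}Q_a(\sigma_a,s).
\end{split}
\label{eq:bellman}
\end{equation}
It has exactly one solution, by the contraction principle.
A pair of strategies is an \emph{equilibrium} if, in every state $s$, each player $a$ uses only actions that maximize $Q_a(\cdot,s)$.
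It is \emph{symmetric} if $\pi_2(\cdot|s)=\pi_1(\cdot|\bar s)$, where $\bar s$ is $s$ with the players exchanged.

These are the fixed points of the alternating learning process of \cite{UU}, if a learner keeps a strategy that is already optimal.
Since $V_a$ is also the best value attainable with unlimited memory, they are exactly the pairs that are subgame perfect from every initial state.
Defection guarantees a nonnegative payoff, so $0\le V_a\le T/(1-\gamma)$.

\section{Results}
\label{sec:results}
Let $n=1$, and number the states $CC,CD,DC,DD$ by $i=1,2,3,4$.
Let $p=(p_1,p_2,p_3,p_4)$ and $q=(q_1,q_2,q_3,q_4)$ be the cooperation probabilities of players $1$ and $2$, each player listing his or her own action first.
Thus symmetry means $p=q$.
In state $i$, player $2$ cooperates with probability $\tilde q_i$, where $\tilde q:=(q_1,q_3,q_2,q_4)$.

As is usual in repeated games \cite{APS}, we add continuation values to the stage payoffs.
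Let $v_i$ be the value of $V_2$ in state $i$, and put
\[
 \alpha:=\gamma(v_1-v_2)-g,\qquad \beta:=\gamma(v_3-v_4)-\ell,\qquad w:=T+\gamma(v_2-v_4),
\]
\[
 \Delta(z):=\alpha z+\beta(1-z),\qquad \varphi(z):=wz+\max\{\Delta(z),0\}.
\]
In state $i$, the action $D$ has value $\gamma v_4+wp_i$ for player $2$, and the value of $C$ exceeds it by $\Delta(p_i)$.
Hence Eq.~(\ref{eq:bellman}) reads $v_i=\gamma v_4+\varphi(p_i)$, which gives
\begin{equation}
\begin{split}
 \alpha&=\gamma[\varphi(p_1)-\varphi(p_2)]-g,\\
 \beta&=\gamma[\varphi(p_3)-\varphi(p_4)]-\ell,\\
 w&=T+\gamma[\varphi(p_2)-\varphi(p_4)].
\end{split}
\label{eq:reduced}
\end{equation}
Conversely, a solution of (\ref{eq:reduced}) yields the solution $v_i=\varphi(p_i)+\gamma\varphi(p_4)/(1-\gamma)$ of (\ref{eq:bellman}).
Therefore (\ref{eq:reduced}) has exactly one solution for each $p$.
With $u:=w+\alpha-\beta$, any one of its three equations may be replaced by
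\begin{equation}
 u=1+\ell+\gamma[\varphi(p_1)-\varphi(p_3)].
\label{eq:u}
\end{equation}
Note that $\varphi(z)=\beta+uz$ wherever $\Delta(z)\ge0$.

We mark with a prime the quantities computed from $q$ in place of $p$.
The pair $(p,q)$ is an equilibrium if and only if, for all $i$,
\begin{equation}
\begin{aligned}
 \tilde q_i>0&\Rightarrow\Delta(p_i)\ge0, &\qquad \tilde q_i<1&\Rightarrow\Delta(p_i)\le0,\\
 p_i>0&\Rightarrow\Delta'(\tilde q_i)\ge0, & p_i<1&\Rightarrow\Delta'(\tilde q_i)\le0 .
\end{aligned}
\label{eq:opt}
\end{equation}

\begin{lemma}
\label{lem:order}
For every $p$ the following hold.
\begin{enumerate}
\item[(a)] $w>0$, and hence $\varphi\ge0$ on $[0,1]$.
\item[(b)] If $\alpha\ge0$, then $p_1>p_2$, all $v_i\le1/(1-\gamma)$, and $(1-\gamma)\alpha\le\gamma T-g$.
\item[(c)] If $\beta\ge0$, then $\varphi(p_3)>\beta$ and $p_3>p_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $w\le0$, then $v_2\ge\gamma v_4+w=T+\gamma v_2$.
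So $v_2\ge T/(1-\gamma)\ge v_4$, which gives the contradiction $w\ge T$.

(b) If $\beta\le0$, then $u\ge w>0$.
If $\beta>0$, then $\varphi$ has constant slope $u$, and (\ref{eq:u}) gives $u[1-\gamma(p_1-p_3)]=1+\ell$, so again $u>0$.
Thus $\varphi$ is strictly increasing, and the first equation of (\ref{eq:reduced}) gives $p_1>p_2$.
Also $v_i\le\gamma v_4+\varphi(1)=1+\gamma v_1$ for all $i$, so $v_i\le1/(1-\gamma)$.
Since $v_2\ge0$, we get $\alpha\le\gamma/(1-\gamma)-g$, which is the last claim.

(c) The second equation of (\ref{eq:reduced}) gives $\varphi(p_3)\ge(\beta+\ell)/\gamma>\beta=\varphi(0)$.
As $\varphi$ is convex, it is increasing on $[p_3,1]$.
The same equation gives $\varphi(p_4)<\varphi(p_3)$, so $p_4<p_3$.
\end{proof}

We define five types of strategies by the signs of $\alpha$ and $\beta$:
\[
\begin{array}{c|ccccc}
 \text{type}&K&K_0&A&A_0&E\\ \hline
 (\alpha,\beta)&(+,-)&(0,-)&(-,+)&(-,0)&(0,0)
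\end{array}
\]
Type $K$ induces the opponent to coordinate, type $A$ induces anti-coordination, and type $E$ consists of the equalizers.
For types $K$ and $A$, we write $m\in(0,1)$ for the zero of $\Delta$.

\begin{lemma}
\label{lem:types}
The pair $p=q=(0,0,0,0)$ (All-$D$) is always an equilibrium.
In any other equilibrium, up to exchange of the players, the types of $(p,q)$ are one of
\begin{gather*}
 (K,K),\quad (A,A),\quad (E,E),\quad (A_0,A_0),\quad (A_0,E),\\
 (K,E),\quad (A,E),\quad (K_0,K_0),\quad (K,K_0).
\end{gather*}
\end{lemma}

\begin{proof}
A strategy with four equal entries has $(\alpha,\beta)=(-g,-\ell)$, so All-$D$ is the only optimal reply to it.
This proves the first claim.
Take any other equilibrium.
Then neither strategy has four equal entries.
By (\ref{eq:opt}), neither strategy has the signs $(+,+)$ or $(-,-)$.
Below we use (\ref{eq:opt}) and Lemma \ref{lem:order} repeatedly.

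If $\alpha>0=\beta$, then $p_1,p_3>0$, so $q_1=q_2=1$ and $\alpha'=-g$.
Then $\Delta'(q_1)<0$ forces $p_1=0$, a contradiction.
If $\alpha=0<\beta$, then $p_2,p_4<1$, so $q_3=q_4=1$ and $\beta'=-\ell$.
From $p_2<1$ and $q_3=1$ we get $\alpha'\le0$, and hence $\alpha'=0$.
Then $q_2<1$ and $\Delta'(q_2)<0$, so $p_3=0$, which contradicts $p_3>p_4$.
Thus $p$, and likewise $q$, has one of the five types.

If $p$ has type $K_0$, then $p_2<1$, so $q_3=0$ and $\beta'<0$.
Thus $q$ has type $K$ or $K_0$.
If $p$ has type $A_0$, then $p_3>0$, so $q_2=0$ and $\beta'=\Delta'(q_2)\ge0$.
Thus $q$ has type $A$, $A_0$ or $E$.
It remains to exclude $(K,A)$ and $(A,A_0)$.

For $(K,A)$, the inequality $p_i>m$ would give $\tilde q_i=1$ and then $p_i=0$.
Similarly $p_i<m$ would give $\tilde q_i=0$ and then $p_i=1$.
So all $p_i$ equal $m$, which is impossible.

For $(A,A_0)$, the inequality $\tilde q_i>0$ gives $p_i=0$ and then $\tilde q_i=1$.
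So $q$ is deterministic, with $q_3=1$ and $q_4=0$, and $p_2=0$.
Since $p_3>0$, we also have $q_2=0$.
Eq.~(\ref{eq:reduced}) for $q$ now gives $w'=T$ and $\gamma T=\ell$.
For $p$, we have $\varphi(p_2)=\beta$, so $w\le T+\gamma\beta$.
By convexity, $\beta<\varphi(p_3)\le\max\{\beta,w\}$, so $\varphi(p_3)\le w$.
Hence $\beta\le\gamma w-\ell\le\gamma^2\beta$, which contradicts $\beta>0$.
\end{proof}

We now solve the remaining combinations in six cases.

\subsection{Case 1: $(K,K)$}
By (\ref{eq:opt}), $p_i>m$ implies $p_i=\tilde q_i=1$, $p_i<m$ implies $p_i=\tilde q_i=0$, and $p_i=m$ implies $\tilde q_i=m'$.
Since $p_1>p_2$ and $q_1>q_2$, the triple $(p_1,p_2,p_3)$ is one of
\[
 (m,0,0),\quad(1,0,0),\quad(1,m,m),\quad(1,0,m),\quad(1,m,0),
\]
and $p_4\in\{0,m,1\}$.
This gives fifteen patterns.
We substitute
\begin{equation}
 \varphi(0)=0,\qquad\varphi(m)=wm,\qquad\varphi(1)=w+\alpha
\label{eq:subK}
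\end{equation}
into (\ref{eq:reduced}).
Its first and third equations become a linear system for $(w,\alpha)$, and the second then gives $\beta$.

Two patterns do not contain $m$.
Grim, $(1,0,0,0)$, gives $w=T$, $\alpha=(\gamma T-g)/(1-\gamma)$ and $\beta=-\ell$.
WSLS, $(1,0,0,1)$, gives $w=T-\gamma$, $\alpha=\gamma-g$ and $\beta=-\gamma-\ell$.
They have type $K$ exactly when $\gamma>g/T$ and $\gamma>g$, respectively, in agreement with \cite{UU}.

The other thirteen patterns form rows 1--10 of Table \ref{table:patterns}.
There $N>0$ is the determinant of the linear system, $a(m)=N\alpha$ and $b(m)=N\beta$.
Both $a$ and $b$ are affine in $m$, so $\Delta(m)=0$ is an equation of degree at most two:
\begin{equation}
 m\,a(m)+(1-m)\,b(m)=0.
\label{eq:quadratic}
\end{equation}
In these rows, we call a root $m\in(0,1)$ \emph{admissible} if $a(m)>0$.
We have shown that $m$ and $m'$ must be admissible.
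Conversely, at an admissible root we have $\alpha>0>\beta$ and $\Delta(m)=0$.
Then (\ref{eq:subK}) is valid, and the tabulated values solve (\ref{eq:reduced}).
So any choice of admissible $m$ and $m'$ satisfies (\ref{eq:opt}).
Row 5 has the Semi-Grim form studied in \cite{Bre}.

\subsection{Case 2: $(A,A)$}
By the same reasoning, each $(p_i,\tilde q_i)$ is $(1,0)$, $(m,m')$ or $(0,1)$.
Since $p_3>p_4$ and $q_3>q_4$, we must have $(p_4,q_4)=(m,m')$ and $p_3=q_3=1$.
Therefore $p=(p_1,0,1,m)$ and $q=(q_1,0,1,m')$.
Now we substitute $\varphi(0)=\beta$, $\varphi(m)=wm$ and $\varphi(1)=w$.
The last two equations of (\ref{eq:reduced}) become a linear system for $(w,\beta)$ with determinant $N>0$, and the first gives $\alpha$.
The results are rows 11 and 12 of Table \ref{table:patterns}.
Here a root $m\in(0,1)$ of (\ref{eq:quadratic}) is called \emph{admissible} if $b(m)>0$.
As in Case 1, admissibility of $m$ and $m'$ is necessary and sufficient.

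\begin{table}[tb]
\centering
\resizebox{\textwidth}{!}{$
\begin{array}{|c|c|c|c|c|c|}\hline
 \text{row}&\text{strategy}&N&Nw&a(m)&b(m)\\ \hline
 1&(m,0,0,0)&1&T&\gamma Tm-g&-\ell\\
 2&(m,0,0,m)&1+\gamma m&T&\gamma m-g&-\ell-\gamma(T+\ell)m\\
 3&(m,0,0,1)&1+\gamma+\gamma^2m&T+\gamma g&\gamma Tm-(1+\gamma)g&-\ell-\gamma(1+\ell)-\gamma^2(T+\ell)m\\
 4&(1,0,0,m)&(1-\gamma)(1+\gamma m)&(1-\gamma)T&\gamma T-g-\gamma gm&-(1-\gamma)[\ell+\gamma(T+\ell)m]\\
 5&(1,m,m,0)&(1-\gamma)(1-\gamma m)&(1-\gamma)T&\gamma T-g-\gamma m&(1-\gamma)[\gamma(T+\ell)m-\ell]\\
 6&(1,m,m,m)&1-\gamma&(1-\gamma)T&\gamma T(1-m)-g&-\ell N\\
 7&(1,m,m,1)&1-\gamma m&T-\gamma&\gamma(1-m)-g&\gamma(T+\ell)m-\gamma-\ell\\ \hline
 8\text{a}&(1,0,m,0)&1-\gamma&(1-\gamma)T&\gamma T-g&(1-\gamma)(\gamma Tm-\ell)\\
 8\text{b}&(1,m,0,0)&(1-\gamma)(1-\gamma m)&(1-\gamma)T&\gamma T-g-\gamma m&-\ell N\\ \hline
 9\text{a}&(1,0,m,m)&(1-\gamma)(1+\gamma m)&(1-\gamma)T&\gamma T-g-\gamma gm&-\ell N\\
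 9\text{b}&(1,m,0,m)&1-\gamma&(1-\gamma)T&\gamma T(1-m)-g&-(1-\gamma)(\ell+\gamma Tm)\\ \hline
 10\text{a}&(1,0,m,1)&1&T-\gamma&\gamma-g&\gamma(T-\gamma)m-\gamma-\ell\\
 10\text{b}&(1,m,0,1)&1-\gamma m&T-\gamma&\gamma(1-m)-g&-(\gamma+\ell)N\\ \hline
 11&(m,0,1,m)&(1+\gamma)(1-\gamma+\gamma m)&T-\gamma\ell&N-T+\gamma\ell&\gamma T-\ell-\gamma(T+\ell)m\\ \hline
 12\text{a}&(0,0,1,m)&(1+\gamma)(1-\gamma+\gamma m)&T-\gamma\ell&-gN&\gamma T-\ell-\gamma(T+\ell)m\\
 12\text{b}&(1,0,1,m)&(1+\gamma)(1-\gamma+\gamma m)&T-\gamma\ell&[\gamma(1+\ell)-g](1-\gamma+\gamma m)&\gamma T-\ell-\gamma(T+\ell)m\\ \hline
\end{array}$}
\caption{The stochastic strategies of Cases 1 and 2, with $T=1+g$. The two players use the same row, each with an admissible root of Eq.~(\ref{eq:quadratic}). The two roots may differ. In a row with two parts, one player uses part a and the other uses part b.}
\label{table:patterns}
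\end{table}

\subsection{Case 3: $(E,E)$}
For types $E$ and $A_0$ we have $\varphi(z)=wz$.
Put $\theta=1/(\gamma w)$ in (\ref{eq:reduced}).
We see that $p$ has one of these two types if and only if, for some $\theta>0$,
\begin{equation}
 p_1-p_2\le g\theta,\qquad p_3-p_4=\ell\theta,\qquad p_2-p_4=\frac1\gamma-T\theta .
\label{eq:linear}
\end{equation}
Equality in the first condition corresponds to type $E$.
Thus we recover the known form of the equalizers:
\begin{equation}
 \left(z+\frac1\gamma-\theta,\ z+\frac1\gamma-T\theta,\ z+\ell\theta,\ z\right)\in[0,1]^4,\qquad\theta>0 .
\label{eq:equalizer}
\end{equation}
Any two of them satisfy (\ref{eq:opt}).

Let $\rho:=(1-\gamma)/\gamma$.
Differences of probabilities are at most one, so (\ref{eq:equalizer}) requires $\theta\ge\rho$, $g\theta\le1$ and $\ell\theta\le1$.
Conversely, $z=0$ and $\theta=\rho$ give $(1,1-g\rho,\ell\rho,0)$.
So equalizers exist if and only if $\gamma\ge\gamma_E:=\max\{g/T,\ell/(1+\ell)\}$, as in \cite{IM}.
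For $\gamma>\gamma_E$, any $\theta$ slightly above $\rho$ and any $0\le z\le\theta-\rho$ are allowed.

\subsection{Case 4: $(A_0,A_0)$ and $(A_0,E)$}
Since $p$ has type $A_0$, Eq.~(\ref{eq:opt}) gives $p_i\tilde q_i=0$ for all $i$.
As $p_3,q_3>0$, we get $p_2=q_2=0$.
By (\ref{eq:linear}), each strategy has the form
\begin{equation}
 \left(y,\ 0,\ \frac{\ell+\gamma(T+\ell)z}{\gamma T},\ z\right)\in[0,1]^4,\qquad y\le\frac{g(1+\gamma z)}{\gamma T},
\label{eq:turn}
\end{equation}
and $p_1q_1=p_4q_4=0$.
Conversely, every such pair is an equilibrium.
Indeed, $D$ is optimal in every state, and each player cooperates only where the other surely defects, so that $C$ is optimal there too.
These pairs exist if and only if $\gamma\ge\ell/T$.

\subsection{Case 5: $(K,E)$ and $(A,E)$}
Here player $1$ is indifferent.
Put $\delta_i:=p_i-m$.
Since $\Delta(z)=(u-w)(z-m)$, Eq.~(\ref{eq:opt}) becomes
\begin{equation}
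 \tilde q_i>0\Rightarrow(u-w)\delta_i\ge0,\qquad \tilde q_i<1\Rightarrow(u-w)\delta_i\le0 .
\label{eq:sign}
\end{equation}
Lemma \ref{lem:order} for $q$ gives $\tilde q_1,\tilde q_2>0$ and $\tilde q_3,\tilde q_4<1$.
Hence $\varphi(p_i)=wm+u\delta_i$ for $i=1,2$, and $\varphi(p_i)=wm+w\delta_i$ for $i=3,4$.
The equations for $w$, $u$ and $\beta$ become
\begin{gather*}
 w=T+\gamma(u\delta_2-w\delta_4),\qquad u=1+\ell+\gamma(u\delta_1-w\delta_3),\\
 (u-w)m=\ell-\gamma w(\delta_3-\delta_4).
\end{gather*}
The first two have determinant $N=(1-\gamma\delta_1)(1+\gamma\delta_4)+\gamma^2\delta_2\delta_3$.
For type $K$, we have $\delta_1,\delta_2\in[0,1-m]$ and $\delta_3,\delta_4\in[-m,0]$, so $N\ge1-\gamma$.
For type $A$, we have $\delta_1\le0\le\delta_4$, so $N\ge1-\gamma^2$.
Therefore
\begin{equation}
\begin{gathered}
 w=\frac{T(1-\gamma\delta_1)+\gamma(1+\ell)\delta_2}{N},\qquad
 u=\frac{(1+\ell)(1+\gamma\delta_4)-\gamma T\delta_3}{N},\\
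 m=\frac{\ell-\gamma w(\delta_3-\delta_4)}{u-w},\qquad p_i=m+\delta_i .
\end{gathered}
\label{eq:one_equalizer}
\end{equation}
Conversely, fix an equalizer $q$.
Call $\delta\in\mathbb R^4$ \emph{admissible for $q$} if $N>0$ and the numbers (\ref{eq:one_equalizer}) satisfy $u\ne w$, $0<m<1$, $p\in[0,1]^4$ and (\ref{eq:sign}).
Then $w$, $\alpha=(u-w)(1-m)$ and $\beta=-(u-w)m$ solve (\ref{eq:reduced}), and $(p,q)$ is an equilibrium.

By (\ref{eq:sign}), $\delta_i$ vanishes whenever $0<\tilde q_i<1$.
For example, keeping only $\delta_1$ or only $\delta_3$ gives
\[
 \left(m+\frac{gm+\ell(1-m)}{\gamma(Tm+\ell)},\,m,\,m,\,m\right)
 \quad\text{or}\quad
 \left(m,\,m,\,m+\frac{gm+\ell(1-m)}{\gamma T(1-m)},\,m\right).
\]
When $0<m<1$ and these vectors lie in $[0,1]^4$, the first forms an equilibrium with every equalizer having $q_1=1$, and the second with every equalizer having $q_2=0$.

\subsection{Case 6: $(K_0,K_0)$ and $(K,K_0)$}
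If $\tilde q_i<1$, then $p_i=0$, and so $\tilde q_i=0$.
Thus $q$ is deterministic, with $q_1=1$ and $q_2=0$, and $p_3=0$.
Eq.~(\ref{eq:reduced}) for $q$ gives $w'=T/(1+\gamma q_4)$, and $\alpha'=0$ means $\gamma w'=g$.
So either $q_4=0$ and $\gamma=g/T$, or $q_4=1$ and $\gamma=g$.

If $p$ also has type $K_0$, the same argument applies to $p$.
We obtain Grim at $\gamma=g/T$ or WSLS at $\gamma=g$.
The values given in Case 1 remain valid there, so both are equilibria.

If $p$ has type $K$, then $\gamma>g/T$ by Lemma \ref{lem:order}(b).
Hence
\begin{equation}
 \gamma=g,\qquad q=(1,0,q_3,1),\quad q_3\in\{0,1\},\qquad p_i=0\ \text{ whenever }\tilde q_i=0 .
\label{eq:tie}
\end{equation}
Both choices of $q$ have $(w',\alpha',\beta')=(1,0,\gamma(q_3-1)-\ell)$, so every such $p$ is optimal against $q$.
If $q$ is optimal against $p$, then $\varphi(p_i)=\tilde q_i(\beta+up_i)$.
Eqs.~(\ref{eq:reduced}) and (\ref{eq:u}) then give
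\begin{equation}
\begin{gathered}
 u=\frac{1+\gamma+\ell}{(1+\gamma)(1-\gamma p_1)+\gamma^2p_4},\qquad \beta=-\frac{\ell+\gamma up_4}{1+\gamma},\\
 \alpha=\gamma[\beta+up_1-q_3(\beta+up_2)]-g,
\end{gathered}
\label{eq:tie_values}
\end{equation}
and (\ref{eq:opt}) requires
\begin{equation}
 \alpha p_i+\beta(1-p_i)\ge0\quad\text{whenever }\tilde q_i=1 .
\label{eq:tie_condition}
\end{equation}
Conversely, (\ref{eq:tie_values}) always has $\beta<0$.
So under (\ref{eq:tie}) and (\ref{eq:tie_condition}) these values solve (\ref{eq:reduced}), and (\ref{eq:opt}) holds.

\subsection{Summary}
Lemma \ref{lem:types} and Cases 1--6 prove the following.

\begin{theorem}
\label{thm:one}
Let $T>R>P>S$ and $0<\gamma<1$.
A pair $(p,q)$ of memory-one strategies is an equilibrium if and only if, up to exchange of the players, one of the following holds.
\begin{enumerate}
\item[(i)] Both are All-$D$; or both are Grim and $\gamma\ge g/T$; or both are WSLS and $\gamma\ge g$.
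\item[(ii)] They come from one row of Table \ref{table:patterns}, with admissible roots of (\ref{eq:quadratic}), as described in its caption.
\item[(iii)] Both are equalizers (\ref{eq:equalizer}).
\item[(iv)] Both have the form (\ref{eq:turn}), and $p_1q_1=p_4q_4=0$.
\item[(v)] $q$ is an equalizer, and $p$ is given by (\ref{eq:one_equalizer}) with $\delta$ admissible for $q$.
\item[(vi)] Eqs.~(\ref{eq:tie})--(\ref{eq:tie_condition}) hold, which requires $\gamma=g$.
\end{enumerate}
In particular, the symmetric equilibria are those in (i), rows 1--7 and 11 with a common admissible root, the equalizers, and $(0,0,\ell/(\gamma T),0)$ for $\gamma\ge\ell/T$.
\end{theorem}

The list determines when new equilibria appear and which payoffs they can support.

\begin{corollary}
\label{cor}
For memory-one strategies the following hold.
\begin{enumerate}
\item[(a)] All-$D$ is the only equilibrium if and only if $\gamma<\min\{g,\ell\}/T$.
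\item[(b)] Let $\gamma_1:=\ell/(1+\max\{g,\ell\})$. If $\gamma>\gamma_1$, there is a continuum of asymmetric equilibria. If $\gamma<\gamma_1$ and $\gamma\ne g$, there are finitely many equilibria.
\item[(c)] Suppose $2R\ge T+S$. Every equilibrium satisfies
\[
 P\le(1-\gamma)V_a(s)\le R+(1-\gamma)(T-R).
\]
The limit points of the payoff pairs $(1-\gamma)(V_1(s),V_2(s))$ as $\gamma\to1$ form exactly the square $[P,R]^2$.
\end{enumerate}
\end{corollary}

The proof is in \ref{app:corollary}.
That equalizers fill the square is due to Ely and V\"alim\"aki \cite{EV}.
Part (c) shows that no other memory-one equilibrium enlarges it in the limit.

\section{Results for longer memory}
\label{sec:long}
We now write $x_s=\pi_1(C|s)$ and $y_s=\pi_2(C|s)$ for $s\in\Omega^n$.
Let $\mathcal E_n\subset[0,1]^{2\cdot4^n}$ be the set of equilibria $(x,y)$.
Let $\mathcal S_n\subset[0,1]^{4^n}$ be the set of $x$ that form symmetric equilibria.
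Both sets are projections of sets defined by polynomial conditions on strategies and values, so they are semialgebraic.
We study their codimensions
\[
 \operatorname{codim}\mathcal E_n=2\cdot4^n-\dim\mathcal E_n,\qquad \operatorname{codim}\mathcal S_n=4^n-\dim\mathcal S_n .
\]
We use four standard facts about semialgebraic sets \cite[Section 2.8]{BCR}.
The dimension of a finite union is the largest dimension of its members.
Dimension adds under products.
It does not increase under semialgebraic maps.
A subset of $\mathbb R^d$ has dimension less than $d$ if and only if it has measure zero.

\subsection{Construction of equilibria}
Put $\kappa:=\frac12+\max\{g,\ell\}$ and $c:=2\kappa/(1+2\kappa)<1$.

\begin{proposition}
\label{prop:upper}
Let $k$ be an integer with $1\le k\le n/3$ and $\gamma^k\ge c$.
There are a set $Z\subset\Omega^n$ with $|Z|\le9\cdot4^n/(k+1)$ and probabilities $(x^*_s)_{s\in Z}$ with the following property.
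Against every strategy $x$ that agrees with $x^*$ on $Z$, both actions of player $2$ are optimal in every state.
\end{proposition}

Player $1$ will act freely for a while, and then use a lottery to cancel the resulting gain or loss of player $2$.
Settling accounts once per block is an idea from H\"orner and Olszewski \cite{HO}.
Our players have no clock, so the ends of the blocks must be read from the state itself.
For this we use the minimizer method of string processing \cite{SWA,ZKM}, whose short analysis is recalled in Step 1.

\begin{proof}
\emph{Step 1: markers.}
Subwords are always contiguous.
Given a linear order on $\Omega^k$, call a word of length $2k$ \emph{marked} if, among its $k+1$ subwords of length $k$, the first or the last is a least one.
Choose the word and the order uniformly at random.
Two given subwords coincide with probability $4^{-k}$, even if they overlap.
If all are distinct, the word is marked with probability $2/(k+1)$.
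So we can fix an order for which the fraction $\mu$ of marked words satisfies
\[
 \mu\le\frac2{k+1}+\frac{k(k+1)}2\,4^{-k}\le\frac3{k+1}.
\]
A word of length $3k-1$ has $2k$ subwords of length $k$, and a least one has at least $k$ others on one side.
Hence it contains a marked word.

For a word $h$ of length at least $n-1$, let $\omega(h)$ be the part that follows its last marked subword.
Since $n-1\ge3k-1$, this part has length at most $k-1$ and depends only on the last $n-1$ letters of $h$.
Moreover, $\omega(h\sigma)$ is either empty or equal to $\omega(h)\sigma$.

Call a word \emph{steady} if player $1$ takes the same action throughout it; the empty word is steady.
Let $Z$ be the set of states $s$ for which $\omega(s)$ is steady.
Such a state ends with a marked word followed by a steady word of some length $j\ge0$.
Therefore
\[
 \frac{|Z|}{4^n}\le\mu\Bigl(1+\sum_{j\ge1}2^{1-j}\Bigr)=3\mu\le\frac9{k+1}.
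\]

\emph{Step 2: values.}
Let $H:=1/(1-\gamma)$.
For words $\omega$ of length at most $k-1$, define recursively
\[
 G(\omega,\sigma):=
 \begin{cases}
 H&\text{if player $1$ plays $C$ throughout $\omega\sigma$},\\
 0&\text{if player $1$ plays $D$ throughout $\omega\sigma$},\\
 H/2&\text{if $\omega$ is steady and $\omega\sigma$ is not},\\
 U(\omega)&\text{if $\omega$ is not steady},
 \end{cases}
\]
and $U(\omega\sigma):=[G(\omega,\sigma)-r_2(\sigma)]/\gamma$.
Note that $G(\omega,\sigma)$ does not depend on $\sigma_2$.

The assumption $\gamma^k\ge c$ means $\kappa(\gamma^{-k}-1)\le1/2$.
In particular, $g/\gamma$ and $\ell/\gamma$ are at most $H/2$.
If $\omega$ is nonempty and steady with action $C$, then $U(\omega)\in\{H,H-g/\gamma\}\subset[H/2,H]$.
With action $D$, we have $U(\omega)\in\{0,\ell/\gamma\}\subset[0,H/2]$.
For the other words we use
\[
 U(\omega\sigma)-\frac H2=\frac1\gamma\left[G(\omega,\sigma)-\frac H2+\frac12-r_2(\sigma)\right],\qquad\left|\frac12-r_2(\sigma)\right|\le\kappa .
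\]
Induction, starting from the first change of action of player $1$, gives
\[
 \left|U-\frac H2\right|\le\kappa\sum_{j=1}^k\gamma^{-j}=\kappa(\gamma^{-k}-1)H\le\frac H2 .
\]
So all values of $U$ lie in $[0,H]$.

\emph{Step 3: the strategy.}
For $h\in\Omega^{n-1}$, define $V(h\sigma):=U(\omega(h)\sigma)$.
Then, for every state $s$,
\[
 r_2(\sigma)+\gamma V(s^+\sigma)=G(\omega(s),\sigma),
\]
and $V(s)=U(\omega(s))$ if $\omega(s)$ is nonempty.
For $s\in Z$ put
\[
 x^*_s:=
 \begin{cases}
 V(s)/H&\text{if $\omega(s)$ is empty},\\
 2V(s)/H-1&\text{if $\omega(s)$ is nonempty with action $C$},\\
 2V(s)/H&\text{if $\omega(s)$ is nonempty with action $D$}.
 \end{cases}
\]
These are probabilities by Step 2.
In the three cases, the values of $G(\omega(s),\sigma)$ for $\sigma_1=C$ and $\sigma_1=D$ are $(H,0)$, $(H,H/2)$ and $(H/2,0)$.
So the expectation of $G(\omega(s),\sigma)$ is $V(s)$ for either action of player $2$.
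For $s\notin Z$, we have $G(\omega(s),\sigma)=V(s)$ for all $\sigma$, so the same holds whatever $x_s$ is.
Thus $V$ solves (\ref{eq:bellman}) with $Q_2(C,s)=Q_2(D,s)=V(s)$.
\end{proof}

\subsection{Lower bound on the number of constraints}
The next bound applies to all equilibria, whether or not the players are indifferent.

\begin{proposition}
\label{prop:lower}
For all $n\ge1$ and $0<\gamma<1$, both $\mathcal E_n$ and $\mathcal S_n$ have codimension at least $4^n/(28n)$.
\end{proposition}

\begin{proof}
Given an equilibrium and $h\in\Omega^{n-1}$, put $G_h(\sigma):=r_2(\sigma)+\gamma V_2(h\sigma)$.
Let $B_h$ be the set of the four states $s$ with $s^+=h$.
For $s\in B_h$,
\begin{equation}
 V_2(s)=\max_{\sigma_2}\left[x_sG_h(C,\sigma_2)+(1-x_s)G_h(D,\sigma_2)\right].
\label{eq:block}
\end{equation}
Divide $\Omega^{n-1}$ into three sets.
The set $F$ consists of the $h$ for which $G_h$ is a constant $d_h$.
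The set $J$ consists of those for which $G_h$ depends only on $\sigma_1$ and is not constant.
The set $I$ is the rest.
There are finitely many such divisions, so it suffices to bound the codimension of the equilibria with one fixed $(F,J,I)$.

\emph{Step 1: $|I|+|J|\ge4^{n-1}/(2n)$.}
If $h$ and $h'=(h\sigma)^+$ both lie in $F$, then (\ref{eq:block}) gives
\begin{equation}
 d_h=r_2(\sigma)+\gamma d_{h'} .
\label{eq:flat}
\end{equation}
Choose $h_0,h_1\in\Omega^{n-1}$ and $\sigma\in\Omega$ uniformly and independently.
Let $\hat\sigma$ be $\sigma$ with the action of player $2$ reversed.
Each of the words $h_0\sigma h_1$ and $h_0\hat\sigma h_1$ has $n+1$ subwords of length $n-1$, and they share the first and the last.
This gives $2n$ random subwords, each uniformly distributed.
If all lay in $F$, iterating (\ref{eq:flat}) along the two words would give $r_2(\sigma)=r_2(\hat\sigma)$, which is false.
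So one of them always lies in $I\cup J$, and the union bound proves the claim.

\emph{Step 2: the codimension is at least $|I|$.}
For $h\in I$ and $s\in B_h$, the difference $Q_2(C,s)-Q_2(D,s)$ is a nonzero affine function of $x_s$, the same function for all four states.
It has at most one zero.
So all $x_s$ with $s\in B_h$ and $0<y_s<1$ are equal.
This confines the eight coordinates $(x_s,y_s)_{s\in B_h}$ to a fixed set of dimension five.
For $\mathcal E_n$, different $h$ involve disjoint coordinates, and the claim follows.

For $\mathcal S_n$, we group $h$ with $\bar h$.
If $h\ne\bar h$, the eight coordinates are the $x_s$ with $s\in B_h\cup B_{\bar h}$.
So such a group loses three dimensions if it meets $I$.
If $h=\bar h\in I$, the four coordinates $x_s$ with $s\in B_h$ must be equal whenever all lie in $(0,1)$, so at least one dimension is lost.
Summing over the groups proves the claim.

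\emph{Step 3: the codimension is at least $2|J|-4|I|$.}
Record the two values of $G_h$ for $h\in J$, the four values of $G_h$ for $h\in I$, and the four probabilities $(x_s)_{s\in B_h}$ for $h\in F\cup I$.
These are
\[
 2|J|+8|I|+4|F|=4^n-2|J|+4|I|
\]
numbers.
We show that $x$ is a fixed rational function of them.

If $G_h$ is known, so is $V_2(h\sigma)=[G_h(\sigma)-r_2(\sigma)]/\gamma$.
This number equals $d_{h'}$ when $h'=(h\sigma)^+\in F$.
By Step 1, $I\cup J$ is nonempty, and every word of $\Omega^{n-1}$ can be reached from it by steps $h\mapsto(h\sigma)^+$.
So all $G_h$, and hence $V_2$, are determined.
For $h\in J$ and $s\in B_h$, Eq.~(\ref{eq:block}) is a linear equation for $x_s$ with a nonzero coefficient.
Thus $x$ ranges over a set of dimension at most $4^n-2|J|+4|I|$.
This proves the claim for $\mathcal S_n$, and also for $\mathcal E_n$, because $y$ adds at most $4^n$ dimensions.

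Finally, we average the bounds of Steps 2 and 3 with weights $6/7$ and $1/7$.
The codimension is at least $\frac27(|I|+|J|)$, which is at least $4^n/(28n)$ by Step 1.
\end{proof}

\subsection{Summary}

\begin{theorem}
\label{thm:n}
Let $T>R>P>S$, $n\ge3$ and $c^{3/n}\le\gamma<1$. Then
\[
 \frac{4^n}{28n}\le\operatorname{codim}\mathcal S_n\le\frac{27\cdot4^n}{n},\qquad
 \frac{4^n}{28n}\le\operatorname{codim}\mathcal E_n\le\frac{54\cdot4^n}{n}.
\]
Every memory-$n$ strategy can be made to form a symmetric equilibrium by changing it in at most $27\cdot4^n/n$ states.
For almost every strategy, changes in at least $4^n/(28n)$ states are necessary.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:upper} with $k=\lfloor n/3\rfloor$, so that $|Z|\le27\cdot4^n/n$.
If $x$ and $x'$ agree with $x^*$ on $Z$ and $y_s=x'_{\bar s}$, both players are indifferent in every state.
So $(x,y)$ is an equilibrium, and it is symmetric when $x'=x$.
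This proves all the upper bounds.
The lower bounds on the codimensions are Proposition \ref{prop:lower}.

Finally, let $W$ be a set of fewer than $4^n/(28n)$ states.
The strategies that agree outside $W$ with some element of $\mathcal S_n$ form a set of dimension at most $\dim\mathcal S_n+|W|<4^n$.
This set has measure zero, and there are finitely many $W$.
\end{proof}

The fractions in this theorem count states; they are not frequencies of visits during play.

\section{Numerical results}
\label{sec:numerical}
As an illustration, we evaluate the formulas of Section \ref{sec:results} for the payoffs $(4,0,6,1)$ used in \cite{UU}.
They correspond to $g=2/3$ and $\ell=1/3$.
For $\gamma=0.9$, the rows of Table \ref{table:patterns} that give equilibria are the following.
\[
\begin{array}{c|l|l}
 \text{row}&\text{Eq.~(\ref{eq:quadratic})}&\text{admissible roots}\\ \hline
 1&9m^2-2m-2=0&0.595\\
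 2&81m^2-64m-10=0&0.924\\
 3&468m^2-203m-230=0&0.951\\
 4&63m^2-103m+5=0&0.050\\
 5&162m^2-157m+5=0&0.033\\
 6&45m^2-26m+1=0&0.041,\ 0.536\\
 8\text{a}&9m^2-61m+2=0&0.033\\
 8\text{b}&279m^2-269m+10=0&0.039,\ 0.925\\
 9\text{a}&171m^2-251m+10=0&0.041\\
 9\text{b}&81m^2-43m+2=0&0.052,\ 0.479\\
 11&1053m^2-1243m+350=0&0.464
\end{array}
\]
So family (ii) consists of eight symmetric and ten asymmetric ordered pairs.
The remaining rows are needed for other parameters.
Row 12 occurs for the same payoffs at $\gamma=0.3$, and rows 7 and 10 occur for $g=\ell=0.01$ and $\gamma=0.9$.

For the payoffs $(4,0,6,1)$, Grim needs $\gamma\ge2/5$ and WSLS needs $\gamma\ge2/3$.
By Corollary \ref{cor}, equilibria other than All-$D$ already exist for $\gamma\ge1/5$.
For instance, $(0,0,2/3,0)$ forms a symmetric equilibrium at $\gamma=0.3$.

\section{Conclusion}
\label{sec:conclusion}
We have found all memory-one solutions of the simultaneous Bellman optimality equations in the repeated prisoner's dilemma.
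For memory one, this answers the questions of \cite{UU} about asymmetric equilibria, stochastic strategies and the condition $2R>T+S$.
For memory $n$ and patient players, we have shown that the equilibria form a set of codimension $\Theta(4^n/n)$.
Two problems remain: (i) the constant in this asymptotic order, and (ii) which stochastic equilibria are approached by learning algorithms with exploration.
Our results identify the fixed points and make no claim about convergence to them.

\appendix
\section{Proof of Corollary \ref{cor}}
\label{app:corollary}
(a) By Lemma \ref{lem:order}(b), a strategy of type $K$, $K_0$ or $E$ requires $\gamma\ge g/T$.
Case 2 requires $b(m)>0$, and hence $\gamma>\ell/T$.
Case 4 requires $\gamma\ge\ell/T$.
Conversely, Grim forms an equilibrium for $\gamma\ge g/T$, and $(0,0,\ell/(\gamma T),0)$ does so for $\gamma\ge\ell/T$.

(b) We have $\gamma_1=\min\{\ell/T,\gamma_E\}$.
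For $\gamma>\gamma_1$, family (iii) or (iv) contains a continuum of asymmetric pairs.
For $\gamma<\gamma_1$ and $\gamma\ne g$, only family (i) and rows 1--10 remain.
In these rows $b(0)<0$, so (\ref{eq:quadratic}) has at most two roots.

(c) The assumption means $g\le1+\ell$.
By symmetry between the players, it suffices to prove $v_i\le g+1/(1-\gamma)$.
This is clear for All-$D$, and it follows from Lemma \ref{lem:order}(b) if $\alpha\ge0$.

Otherwise $p$ has type $A$ or $A_0$, and $q$ has type $A$, $A_0$ or $E$.
Put
\[
 (G_1,G_2,G_3,G_4):=(1+\gamma v_1,\ T+\gamma v_2,\ -\ell+\gamma v_3,\ \gamma v_4),\qquad M:=\max_jG_j\ge0 .
\]
Each $v_i$ is an average of the $G_j$, so $v_i\le M$.
We have $G_1-G_2=\alpha<0$, $G_2-G_4=w>0$ and $G_3\le-\ell+\gamma M<M$.
Hence $M=T+\gamma v_2$.
Since $q_3>0$, the action $C$ is optimal in state $2$, so $v_2=p_2G_1+(1-p_2)G_3$.

If $v_2\le G_3$, then $M\le T+\gamma(-\ell+\gamma M)$.
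Using $\gamma g\le1+\ell$, we obtain
\[
 M\le\frac{T-\gamma\ell}{1-\gamma^2}\le g+\frac1{1-\gamma}.
\]
If $v_2>G_3$, then $p_2>0$ and $G_3<v_2\le G_1$.
Cases 2 and 4 have $p_2=0$, so $q$ is an equalizer and $q_1>0$.
Then $C$ is also optimal in state $1$, and $v_1\le G_1=1+\gamma v_1$.
It follows that $v_2\le G_1\le1/(1-\gamma)$, and again $M\le g+1/(1-\gamma)$.

Thus all limit points lie in $[0,1]^2$.
Conversely, fix $\xi\in(0,1)$ and a small $\theta>0$, and put $z=\xi\theta$ in (\ref{eq:equalizer}).
For $\gamma$ close to $1$ this is an equalizer, and
\[
 (1-\gamma)v_i=\frac{(1-\gamma)p_i+\gamma z}{\gamma\theta}\longrightarrow\xi\qquad(\gamma\to1).
\]
The two players can choose $\xi$ independently, and the set of limit points is closed.
So it is the whole square. \qed

\end{document}
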